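\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{dfn}{Definition}

\def\x{\boldsymbol{x}}
\def\z{\boldsymbol{z}}
\def\bu{\boldsymbol{u}}
\def\bU{\boldsymbol{U}}
\def\1{\boldsymbol{1}}
\def\EE{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\renewcommand{\Re}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Exact Subspace Clustering in Polynomial Time \\ from Every Well-Connected Pattern of Observed Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of incomplete points drawn from $n$ random $d$-dimensional subspaces of $\Re^D$, when the pattern of observed entries is arbitrary and is fixed before the data are drawn. Existing guarantees for efficient methods on such patterns need most entries to be observed, and they conclude that an affinity graph has no false edges. We show that a connectivity condition is enough for exact clustering. Suppose that whenever a random subsample of the points, slightly smaller than a cluster, is split in two, at least $\kappa$ pairs of coordinates are observed on both sides. If $\kappa$ exceeds $nd^2$ by a polylogarithmic factor, a polynomial-time algorithm recovers all clusters with high probability. The condition allows about $d\sqrt n$ observed entries per point, which can be far below the rank of the data, and it allows patterns in which no two points share more than one coordinate. It is tight in the worst case up to polylogarithmic factors: below $d^2$ there are patterns on which every estimator fails, and below $nd^2$ there are patterns on which all low-degree polynomials fail.
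\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{S}{ubspace} clustering asks for the partition of a data set according to the low-dimensional linear subspaces that contain its points \cite{EV}. In applications many entries are missing, and their positions are seldom random. Tracked features disappear for long intervals, questionnaires are administered in modules, and different laboratories run different tests. It is therefore natural to ask which observation patterns permit the clusters to be found efficiently.

Tsakiris and Vidal \cite{TV} approached this question by taking the subspaces and the points to be random and the pattern to be arbitrary. They proved that Sparse Subspace Clustering (SSC) on zero-filled data is subspace preserving when a fraction of order $1/d$ of the entries is missing. They obtained a better constant when the data are projected onto the observed coordinates of the point being expressed. A comparable bound for zero-filling is in \cite{CJW}. Heckel and B\"olcskei \cite{HB} proved that thresholding tolerates a number of missing entries that is linear in $D$ up to a logarithm. These results use the pattern only through the number of missing entries per point. No criterion of this kind can allow half of the entries to be missing, because the pattern may then fall into two pieces with no coordinate in common.

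For sparser data, the guarantees of \cite{EBN} need a random pattern and superpolynomially many points. The conditions of \cite{PN} apply to deterministic patterns, but concern identifiability and come without an efficient algorithm. For a single subspace, the graph of the pattern governs generic completability \cite{KTT}, high connectivity implies uniqueness \cite{GJJV}, and efficient estimators for arbitrary patterns are known in rank one \cite{CXY}. Computational thresholds for Gaussian mixtures under random masks are studied in \cite{Even}. We know of no earlier efficient method that provably clusters a union of subspaces from a general sparse pattern.

In this paper we give such a method. Its hypothesis is a cut condition that counts the pairs of coordinates observed on both sides of a cut. Up to polylogarithmic factors, a cut value of $nd^2$ suffices for exact clustering in polynomial time (Theorem \ref{thm:main}). No expansion, regularity or large overlap is assumed. We also prove that the factor $d^2$ is needed by every estimator (Theorem \ref{thm:info}), and that the whole of $nd^2$ is needed by low-degree polynomials (Theorem \ref{thm:lowdeg}).

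Our starting point is the view, taken in \cite{TV}, that an incomplete point is a complete point of a projected subspace. We project two points at a time onto one or two coordinates on which both are complete, and compare their quadratic monomials there. Quadratic lifts of incomplete data were used in \cite{OWNB,OPBWN}, and the scale $d\sqrt n$ appears in the identifiability results of \cite{OPBWN}. A single comparison carries very little information, so we combine comparisons along long walks, as is done in community detection \cite{HS}, inside pieces found by expander decomposition \cite{KVV}. The main work is to show that connectivity alone always supplies a piece on which no point, coordinate or pair of coordinates has too much influence, and that such a piece can be clustered exactly.

Notation is collected in \S\ref{sec:notation}, and the model and known results are reviewed in \S\ref{sec:review}. The main theorem is in \S\ref{sec:main} and the lower bounds are in \S\ref{sec:lower}. Proofs are in \S\ref{sec:proofs}, and the published tools that they use are stated in the Appendix.

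\subsection{Notation and Main Objects}\label{sec:notation}

We write $[N]=\{1,\dots,N\}$ and $\ell=\log(ND)$. The letters $C,c$ denote positive absolute constants whose values may change. Points are identified with their indices.

\begin{dfn}\label{dfn:objects} We use the following objects.
\begin{enumerate}
\item {\bf The data:} Point $j\in[N]$ has a label $i(j)\in[n]$, where $n\ge2$, and equals $\x_j=\bU_{i(j)}\z_j$. Here $\bU_i\in\Re^{D\times d}$, and $\z_j\in\Re^d$ is a unit vector. The entries of $\x_j$ are $x_{aj}$, $a\in[D]$. The \emph{clustering} of a set of points is its partition by label.
\item {\bf The correlations:} $Q_{jk}=\langle\z_j,\z_k\rangle$ if $i(j)=i(k)$, and $Q_{jk}=0$ otherwise.
\item {\bf The pattern:} $\Omega_j\subset[D]$ is the set of observed coordinates of point $j$.
\item {\bf The pairs:} A \emph{pair} is a set $e=\{a,b\}\subset[D]$. We allow $a=b$, in which case $|e|=1$ and $e$ is a \emph{loop}. Point $j$ \emph{observes} $e$ if $e\subset\Omega_j$. For a set $S$ of points, $\cE(S)$ is the set of pairs observed by at least one point of $S$.
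\item {\bf The lifted data:} If $j$ observes $e=\{a,b\}$, then $y_{ej}=x_{aj}x_{bj}$ for $a\ne b$, and $y_{ej}=(x_{aj}^2-1)/\sqrt2$ for $a=b$.
\item {\bf The connectivity:} A set $X$ of points is \emph{$\kappa$-connected} if
\begin{align}
|\cE(S)\cap\cE(X\setminus S)|\ge\kappa\quad\text{for all }\emptyset\ne S\subsetneq X. \label{eq:cut}
\end{align}
The pattern is \emph{$(q,\kappa)$-connected} if the following has probability at least $1/2$: when the points are colored independently and uniformly with $q$ colors, all color classes are $\kappa$-connected.
\item {\bf The pairwise pattern:} This is the pattern with $D=\binom N2$ in which every two points share one coordinate that no other point observes.
\end{enumerate}
\end{dfn}

\section{Review of Subspace Clustering With Missing Entries}\label{sec:review}

\subsection{The Random Model}

\begin{dfn}[Random model]\label{dfn:model}
The pattern is fixed. The entries of $\bU_1,\dots,\bU_n$ are standard Gaussian, the $\z_j$ are uniform on the unit sphere, and the labels are uniform on $[n]$. All of these variables are independent.
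\end{dfn}

The subspaces are then uniform on the Grassmannian, as in \cite{TV}, and the points are generated from Gaussian bases, as in \cite{HB}. Given the labels and the $\z_j$, the rows of the data matrix are independent Gaussian vectors with covariance $Q$. Consequently
\begin{align}
\EE_{\bU}[y_{ej}y_{ek}]=Q_{jk}^2 . \label{eq:mean}
\end{align}
This is zero for points in different subspaces. For distinct points in the same subspace it is nonnegative, with mean $1/d$.

\subsection{Known Guarantees for Arbitrary Patterns}

Suppose that every point misses $m$ entries and that each subspace contains about $\rho d$ points. For large $D$, the guarantee of \cite{TV} for projected zero-filled SSC is approximately
\begin{align}
\frac mD<\frac{\log\rho}{32d}. \label{eq:TV}
\end{align}
Its conclusion is that the representation of a point is nonzero and uses only points of the same subspace. Correct clustering would also require the affinity graph of each subspace to be connected.

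Both \eqref{eq:TV} and the bound of \cite{HB} rely on overlaps $\Omega_j\cap\Omega_k$ large enough for one inner product to reveal a correlation of size about $d^{-1/2}$. This takes on the order of $d$ common coordinates. Our results cover overlaps of every size.

\section{Clustering Theory for Arbitrary Patterns}\label{sec:main}

\subsection{Exact Clustering From Connectivity}

\begin{thm}[Exact clustering]\label{thm:main}
There are an absolute constant $c_0$ and a randomized algorithm, using a number of arithmetic operations polynomial in $N$ and $D$, with the following property. Let $N$ be larger than a constant, and suppose that the pattern is $(q,\kappa)$-connected, where
\begin{align}
n\ell^{c_0}\le q\le N/\ell^2,\qquad \kappa\ge nd^2\ell^{c_0}. \label{eq:main}
\end{align}
Then, in the model of Definition \ref{dfn:model}, given $n,d,q$ and the observed entries, the algorithm returns the clustering of all $N$ points with probability at least $1-1/N^2$.
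\end{thm}

For $q=n$ the color classes are distributed as the clusters. The hypothesis thus says that the clusters are $\kappa$-connected after thinning by a polylogarithmic factor. Some cut condition is unavoidable: two halves of a cluster with no common coordinate have the same law as samples from two different subspaces. Condition \eqref{eq:cut} counts the entries of the covariance matrix $\bU_i\bU_i^\top/d$ that both halves sample directly. An overlap of $h$ coordinates contributes about $h^2/2$, and overlaps of a single coordinate count too.

\subsection{Three Families of Patterns}

\begin{cor}\label{cor:examples}
There is an absolute constant $c_1$ such that, if $N\ge n\ell^{c_1}$, the conclusion of Theorem \ref{thm:main} holds in each of the following cases.
\begin{enumerate}
\item[(i)] Every point misses at most $(D-d\sqrt n\,\ell^{c_1})/2$ entries.
\item[(ii)] Every point has at least $d\sqrt n\,\ell^{c_1}$ observed entries, and every three coordinates are jointly observed by at least $n\ell^{c_1}$ points.
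\item[(iii)] The pattern is the pairwise pattern, and $N\ge n^2d^2\ell^{c_1}$.
\end{enumerate}
\end{cor}

Case (i) approaches the barrier $m/D=1/2$. In case (ii) the number of entries per point depends on $D$ only through $\ell$, and it may be much smaller than the rank $\min\{nd,D\}$. In case (iii) each row of the data matrix is observed twice. For $d\ge2$ every labeling then fits the observations exactly with some union of $d$-dimensional subspaces, so no algebraic criterion can single out the clusters. The algorithm nevertheless finds them.

\subsection{A Comparison With Zero-Filled SSC}

Compared with \eqref{eq:TV}, Theorem \ref{thm:main} allows almost all entries to be missing and concludes exact clustering. It is a statement about a different algorithm, and it does not contain the theorem of \cite{TV}. That theorem lets the pattern depend on the labels, and it depends only logarithmically on $n$. We use the independence of labels and pattern in an essential way. Our result is also asymptotic: the proof gives $c_0=700$, and we have made no attempt to reduce this exponent.

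\section{Lower Bounds}\label{sec:lower}

Both bounds are for the model of Definition \ref{dfn:model}.

\begin{thm}[The factor $d^2$, all estimators]\label{thm:info}
Let $q\ge n$ and $\kappa$ be integers with $C\log q\le\kappa\le c\,d^2(n/q)^2$. There is a $(q,\kappa)$-connected pattern with $N=4\kappa q^2$ on which every estimator of the clustering errs with probability at least $1/3$.
\end{thm}

Thus, for polylogarithmically many subspaces, Theorem \ref{thm:main} attains the best possible worst-case connectivity up to polylogarithmic factors, whatever the running time.

\begin{thm}[The factor $nd^2$, low-degree polynomials]\label{thm:lowdeg}
Consider the pairwise pattern. Let $r\ge2$, $d\ge(r\log N)^C$ and $n\le N\le n^2d^2/r^C$. Put $\chi=\1\{i(1)=i(2)\}-1/n$. Every polynomial $f$ of degree at most $r$ in the observed entries satisfies
\begin{align}
(\EE f\chi)^2\le d^{-1}\,\EE f^2\;\EE\chi^2 .
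\end{align}
\end{thm}

The pairwise pattern is $(q,\lfloor N/4q\rfloor)$-connected when $N\ge Cq\log q$. If $r$ and $q/n$ are polylogarithmic, Theorem \ref{thm:lowdeg} therefore gives patterns with $\kappa=nd^2/\mathrm{polylog}$ on which low-degree polynomials have vanishing correlation with the truth. It matches Corollary \ref{cor:examples}(iii) on the same pattern, and is the analogue of the Kesten--Stigum threshold for block models \cite{DKMZ}. It is evidence of computational hardness in the sense of \cite{SW}, and it does not rule out every efficient algorithm.

\section{Proofs}\label{sec:proofs}

In \S\ref{sec:find}--\S\ref{sec:proofmain} we put $H=\ell^{100}$ and $L=\lceil\ell^{102}\rceil$. By \eqref{eq:main} we have $q\ge nL^4$, and we may assume $\kappa=nd^2L^6$. Since $\kappa\le D^2$, all parameters are polynomially bounded in $ND$. ``W.h.p.'' means with failure probability at most $(ND)^{-A}$, where the constant $A$ can be made as large as needed. All union bounds are over polynomially many events, and $o(1)$ refers to $\ell\to\infty$.

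The algorithm enlarges sets of points whose clustering is already known. It does so through the following structure.

\begin{dfn}[Networks]
A \emph{network} consists of disjoint sets of points, called \emph{nodes} and divided into two sides, together with nonnegative weights $w_\lambda$ on \emph{links}. A link is a triple $\lambda=(e,j,k)$ in which $j$ and $k$ lie on opposite sides and both observe $e$. Seen from the node containing $j$, the endpoint $j$ is \emph{near} and $k$ is \emph{far}. Each node is designated as an \emph{atom} or a \emph{block}, and an atom is a single point.

A \emph{selector} for a node $v$ is a set $F$ containing at most one far point and, if $v$ is a block, at most one near point. It is \emph{full} if it has the largest allowed size. Let $\Lambda(v,F)$ be the set of links at $v$ whose endpoints include $F$, and let $w(v,F)$ be its weight. In particular $w(v,\emptyset)$ is the degree of $v$. We write $w(v,F;e)$ for the weight of those links whose pair is $e$, and $w(v,F;a)$ for those whose pair contains the coordinate $a$.
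\end{dfn}

\begin{dfn}[Spread and flat nodes]
Give $v$ a \emph{mass} $\mu_v$, and put $\mu(v,F)=\mu_vn^{-|F|}$. The node is \emph{spread} if, for all $F$ and $e$,
\begin{itemize}
\item[(S0)] $w(v,\emptyset)\le\mu_v$;
\item[(S1)] for $F\ne\emptyset$, $w(v,F)\le\mu(v,F)/L$ if $v$ is a block, and $w(v,F)\le\mu(v,F)/L^3$ if $v$ is an atom;
\item[(S2)] $w(v,F;e)\le\mu(v,F)/\kappa$.
\end{itemize}
It is \emph{$h$-flat} if, for all $F,e,a$,
\begin{itemize}
\item[(F1)] $w(v,F)\le\mu(v,F)/h$ for $F\ne\emptyset$;
\item[(F2)] $w(v,F;e)\le\mu(v,F)/(nd^2h)$;
\item[(F3)] $w(v,\emptyset;a)\le\mu_v/h$;
\item[(F4)] $w(v,F;a)\le\mu(v,F)/(dh)$ for full $F$.
\end{itemize}
A \emph{flat expander} is a network with degrees $\pi_v\in[1,(ND)^C]$ in which every node is $H$-flat for the mass $\pi_v$, and every real function $f$ on the nodes satisfies
\begin{align}
\min_{\alpha\in\Re}\sum_v\pi_v(f_v-\alpha)^2\le\Gamma\sum_{\lambda=(e,j,k)}w_\lambda(f_{v(j)}-f_{v(k)})^2,\qquad\Gamma=C\ell^2. \label{eq:poincare}
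\end{align}
Here $v(j)$ is the node containing $j$.
\end{dfn}

If all pairs in a network are loops, then (F2) implies (F3) and (F4).

\subsection{Finding a Flat Expander}\label{sec:find}

This subsection is deterministic and involves only the pattern.

\begin{prp}\label{prp:find}
Suppose that all nodes of a network are spread, with masses in $[\kappa,(ND)^C]$, and that its total weight is $W\ge c\sum_v\mu_v/\ell$. In polynomial time one can construct a flat expander on some of its nodes such that:
\begin{enumerate}
\item[(a)] $\pi_v\ge c\mu_v/\ell$, and every atom is linked to at least $nL^2$ points;
\item[(b)] either all its nodes come from one side of the given network, or the weight between any two points is at most what it was in the given network.
\end{enumerate}
\end{prp}

\begin{proof}
Steps 1--3 produce a network of weight at least $W/48$ that satisfies (b), (S0) and (S1), and whose nodes are $(L/12)$-flat for the given masses.

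\emph{Step 1: smoothing.} Let $h=\lceil\sqrt{2\kappa}\rceil$. Whenever two linked points share at least $h$ coordinates, choose $h$ of them. Redistribute the total weight between the two points uniformly over the $h(h+1)/2\ge\kappa$ pairs formed from these coordinates. Conditions (S0) and (S1) are unchanged, and now
\begin{align}
w(v,F;e)\le\nu(v,F):=2\mu(v,F)/\kappa. \label{eq:nu}
\end{align}
Let $F$ be full. If its two points were smoothed, then $w(v,F;a)\le2\mu(v,F)/h$. Otherwise they share fewer than $h$ coordinates, and $w(v,F;a)\le h\mu(v,F)/\kappa$. Hence (F1), (F2) and (F4) hold with parameter $L$. It remains to obtain (F3).

\emph{Step 2: crowded coordinates.} For a set $G$ of links of positive weight, let $\beta(G)=\max_ew(G;e)$. Call a coordinate $b$ \emph{crowded} in $G$ if $w(G;b)\ge L\beta(G)$. At most $2w(G)/(L\beta(G))$ coordinates are crowded. So for every $a$, the links of $G$ whose pair is $\{a,b\}$ with $b$ crowded weigh at most $2w(G)/L$.

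A link from $j\in v$ to $k\in v'$ has six \emph{cells} at $v$. They are the sets of all links from $X$ to $Y$, where $X$ is $\{j\}$ or $v$, and $Y$ is $\{k\}$, $v'$ or $[N]$. The cells of each of the six types partition the links at $v$. Call the link \emph{good} if, at both of its ends, each coordinate of its pair is crowded in at least one of the six cells. By the preceding bound and (S0), the good links satisfy $w(v,\emptyset;a)\le12\mu_v/L$. If they weigh at least $W/2$, keep them and go to Step 4.

\emph{Step 3: passing to loops.} Each other link has an end and a coordinate $b$ in its pair that is crowded in none of the six cells at that end. Choose one such end and coordinate. Keep links of total weight at least $W/4$ whose chosen ends lie on a common side, the \emph{leaf side}, and replace the pair of each by the loop $\{b\}$. Call the new weights $w'$. For every cell $G$ at a leaf node and every $b$,
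\begin{align}
w'(G;b)\le L\beta(G), \label{eq:leaf}
\end{align}
where $\beta$ still refers to the weights of Step 2. Indeed, either $b$ is not crowded in $G$, or no link of $G$ chose it.

Thus $w'(v,F;b)\le L\nu(v,F)$ at every leaf node. The same holds at a node $v'$ of the other side if $F$ contains a leaf point, since $\Lambda(v',F)$ is then a cell at a leaf node. This leaves the selectors $F\subset v'$. As long as some such $v',F,b$ has remaining weight greater than $L^4\nu(v',F)$, remove those links and call them a \emph{star} $S$. By \eqref{eq:nu} and \eqref{eq:leaf}, the weights $w'(S,j)$ of $S$ at a leaf point $j$, and $w'(S,v)$ at a leaf node $v$, satisfy
\begin{align}
w'(S,j)\le\frac{L\nu(v',F)}{n}\le\frac{w'(S)}{nL^3},\qquad
w'(S,v)\le L\nu(v',F)\le\frac{w'(S)}{L^3}. \label{eq:star}
\end{align}
The links left at the end are loops and satisfy $w'(v,F;b)\le L^4\nu(v,F)$ everywhere. So all nodes are $L$-flat for them. If they weigh at least $W/8$, keep them and go to Step 4.

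Otherwise the stars weigh at least $W/8$. Replace each star $S$, with coordinate $b$, by the links $(\{b\},j,k)$ of weight
\begin{align*}
w'(S,j)\,w'(S,k)/w'(S),
\end{align*}
one for every two of its leaf points that lie in different nodes. By \eqref{eq:star} these weigh at least $w'(S)/3$. The weight at a point $j$ with coordinate $b$ has not increased, and prescribing the far point reduces that bound by a factor $nL^3$. Hence (S0), (S1) and (F2) hold at the leaf nodes, the last with parameter $L$. Divide the leaf nodes greedily into two new sides so that at least half of the weight crosses, and keep the crossing links.

\emph{Step 4: expansion.} Let $W'\ge W/48$ be the present weight. Repeat the following operations, giving priority to the first.
\begin{itemize}
\item Delete a node whose degree is less than $\mu_vW'/(4\sum_u\mu_u)$.
\item In a component that violates \eqref{eq:poincare}, find a cut of conductance at most $\sqrt{2/\Gamma}$ by Lemma \ref{lem:cheeger}, and delete its links.
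\end{itemize}
The first operation removes at most $W'/4$ in all. Charge the second to the side of smaller volume. Degrees are at least $1$ when it is applied, so each node is charged $O(\ell)$ times. The total charge is $O(W'\ell/\sqrt\Gamma)$, which is at most $W'/4$ if the constant in $\Gamma$ is large.

Some component therefore survives. It has $\pi_v\ge c\mu_v/\ell$, so its nodes are $(cL/\ell)$-flat, and hence $H$-flat, for their degrees. By (S1), an atom is linked to at least $cnL^3/\ell\ge nL^2$ points.
\end{proof}

\subsection{Clustering a Flat Expander}\label{sec:solve}

\begin{prp}\label{prp:solve}
Fix a flat expander, independently of the data. Given the clustering of each block, one can w.h.p. compute the clustering of the union of all nodes in polynomial time. Moreover, w.h.p. every block contains all $n$ labels.
\end{prp}

We first describe the procedure. A \emph{unit} is an atom, or the set of points with a given label in a block. A unit $s$ of the node $v$ has mass $m_s=\pi_v$ if $v$ is an atom, and $m_s=\pi_v/n$ if $v$ is a block. Put
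\begin{align*}
\tau=\lceil C\ell^{13}\rceil,\quad K=\lceil C\ell\rceil,\quad T=K\tau,\quad\epsilon=\ell^{-15},\quad V=\frac1n\sum_v\pi_v .
\end{align*}
Note that $T\epsilon=o(1)$. Assign the coordinates independently and uniformly to batches $B_1,\dots,B_T$. Define matrices indexed by the units,
\begin{align}
M_t(s,s')=\frac12\1\{s=s'\}+\frac{nd}{2m_s}\sum_{\substack{\lambda=(e,j,k)\\ j\in s,\ k\in s',\ e\subset B_t}}w_\lambda T^{|e|}y_{ej}y_{ek}, \label{eq:M}
\end{align}
and let
\begin{align}
Z(s,s')=\frac{V}{m_{s'}}(M_1M_2\cdots M_T)(s,s'). \label{eq:Z}
\end{align}
The procedure joins $s$ and $s'$ when $Z(s,s')>1/2$.

For labels $i,i'$, let $\omega_i(i')=1$ if $i'=i$ and $\omega_i(i')=n^{-1/2}$ otherwise. Then $\sum_{i'}\omega_i(i')^2\le2$. We apply $\omega_i$ to points and units through their labels.

\begin{lem}[Estimates at one node]\label{lem:local}
Let $v$ be $H$-flat for its degree, and fix $\delta\in[\ell^{-3},1/2]$. W.h.p. over the labels and the $\z_j$, every unit $s$ of $v$ has the following properties. Sums are over the links $\lambda=(e,j,k)$ with $j\in s$.
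\begin{enumerate}
\item[(a)] For every label, the links with that far label weigh $(1+o(\epsilon))m_s/n$.
\item[(b)] The same-label links containing any given coordinate weigh at most $C\ell^2m_s/(nH)$.
\item[(c)] $\sum w_\lambda\, dQ_{jk}^2=(1+o(\epsilon))m_s/n$. The same-label links with $dQ_{jk}^2<\delta^2$ weigh at most $C\delta m_s/n$.
\item[(d)] For every $i$ and all real coefficients with $|\alpha_\lambda|\le T^2\omega_i(k)$,
\begin{align*}
\mathrm{Var}_{\bU}\Big(\frac{nd}{m_s}\sum w_\lambda\alpha_\lambda y_{ej}y_{ek}\Big)\le\frac{CT^4\ell^4}{H}\,\omega_i(s)^2 .
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The labels.} Suppose that a set $G$ of links at $v$ satisfies $w(G\cap\Lambda(v,F))\le\theta\pi_vn^{-|F|}$ for every selector $F$. Expose the far labels and keep the links with a given far label. By Lemma \ref{lem:chernoff}, the kept weight is at most $C\ell\theta\pi_v/n$. If $v$ is a block, the kept weight at each near point is at most $C\ell\theta\pi_v/n^2$, and we apply the lemma again to the near labels. In both cases the links of $G$ from $s$ to a given label weigh at most
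\begin{align}
C\ell^2\theta\, m_s/n. \label{eq:labels}
\end{align}
For the links containing a coordinate we may take $\theta=1/H$, by (F1) and (F3). This gives (b). For the links with a given pair we may take $\theta=1/(nd^2H)$.

By (F1) and Lemma \ref{lem:chernoff}, among the links from $s$ to a given label, each point carries at most $C\ell m_s/(nH)$. The only exception is the point of $v$ when $v$ is an atom. The same two exposures, applied to all links at $v$, then give (a) with relative error $C\ell/\sqrt H$.

\emph{The vectors $\z_j$.} Condition on the labels, and on $\z_j$ if $v$ is the atom $\{j\}$. Let $g$ be a function with values in $[0,C\ell]$. By the bound on single points and Lemma \ref{lem:mcdiarmid}, the sum of $w_\lambda g(dQ_{jk}^2)$ over same-label links is within $C\ell^2H^{-1/2}m_s/n$ of its mean. Take $g(u)=\min\{u,C\ell\}$ and $g(u)=\1\{u<\delta^2\}$. By Lemma \ref{lem:sphere}, w.h.p. $dQ_{jk}^2\le C\ell$ for all $j\ne k$, and (c) follows.

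For a coordinate $a$, define
\begin{align*}
\Sigma_a=\sum w_\lambda(\z_j\otimes\z_k)(\z_j\otimes\z_k)^\top=\sum_{j\in s}\z_j\z_j^\top\otimes S_j,
\end{align*}
where the first sum is over the same-label links containing $a$, and $S_j$ is the sum of $w_\lambda\z_k\z_k^\top$ over those at $j$. By (F4), such links between two given points weigh at most $m_s/(ndH)$. So (b) and Lemma \ref{lem:chernoff} give $\|S_j\|\le C\ell^2m_s/(ndH)$. A second application, to the near vectors, gives
\begin{align}
\|\Sigma_a\|\le C\ell^3m_s/(ndH). \label{eq:Sigma}
\end{align}

\emph{The bases.} For a link with $e=\{a,b\}$, $a\ne b$, put $\eta_a=x_{aj}x_{ak}-Q_{jk}$ and $R_\lambda=\eta_a\eta_b$. Then
\begin{align}
y_{ej}y_{ek}-Q_{jk}^2=R_\lambda+Q_{jk}(\eta_a+\eta_b). \label{eq:hoeffding}
\end{align}
For a loop, let $R_\lambda$ be the whole left side. In both cases $\EE R_\lambda^2\le C$. The variable $R_\lambda$ depends only on the rows in $e$, and its mean over any one of them is zero. So links with different pairs are orthogonal. Links with different far labels are also orthogonal: one of these labels is not the label of $s$, and we may average over its basis first.

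Group the links by pair and far label. By (a) and \eqref{eq:labels},
\begin{align*}
\mathrm{Var}\Big(\frac{nd}{m_s}\sum w_\lambda\alpha_\lambda R_\lambda\Big)
\le C\Big(\frac{nd}{m_s}\Big)^2T^4\sum_{i'}\omega_i(i')^2\,\frac{m_s}{n}\cdot\frac{\ell^2m_s}{n^2d^2H}\le\frac{CT^4\ell^2}{nH}.
\end{align*}
This is within the bound in (d), because $\omega_i(s)^2\ge1/n$.

The remaining terms of \eqref{eq:hoeffding} occur only on same-label links. Their weighted sum is $\sum_a(\bu_a^\top G_a\bu_a-\tr G_a)$. Here $\bu_a$ is row $a$ of the basis of $s$, and $G_a=\sum w_\lambda\alpha_\lambda Q_{jk}\z_j\z_k^\top$ over the non-loop links containing $a$. The variance is at most $2\sum_a\|G_a\|_F^2$. By Cauchy--Schwarz, (c) and \eqref{eq:Sigma},
\begin{align*}
\sum_a\|G_a\|_F^2\le\sum_a\|\Sigma_a\|\sum_{\lambda:\,a\in e}w_\lambda\alpha_\lambda^2Q_{jk}^2
\le\frac{C\ell^3m_s}{ndH}\,T^4\omega_i(s)^2\,\frac{m_s}{nd}.
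\end{align*}
This proves (d).
\end{proof}

From now on, $\bar M_t$ is the mean of $M_t$ given the labels, the $\z_j$ and the batches. By \eqref{eq:mean} it is entrywise nonnegative and block diagonal with respect to the labels. Both $M_t$ and $\bar M_t$ are self-adjoint for $\langle f,g\rangle_m=\sum_sm_sf(s)g(s)$.

\begin{lem}[Mixing within a label]\label{lem:mix}
W.h.p., for every $t$, the row sums of $\bar M_t$ lie in $[1-\epsilon,1+\epsilon]$. On each label, all eigenvalues of $\bar M_t$ except the largest have modulus at most $1-c\ell^{-12}$. The units of each label have total mass $(1+o(1))V$.
\end{lem}

\begin{proof}
Fix a label $i$, and put $\xi_k=n\1\{i(k)=i\}$.

\emph{Thinning one side.} Consider a network whose degrees are $1+o(1)$ times its masses $\mu_v$, and which satisfies \eqref{eq:poincare} for these masses. Let $\theta=C\ell/H$. Suppose that for each point $k$ on the right side and each node $v$ other than the atom $\{k\}$,
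\begin{align}
\text{the links at $k$ that touch $v$ weigh at most }\theta\mu_v/n. \label{eq:thin}
\end{align}
Multiply the weights at each right point $k$ by $\xi_k$. Delete the right atoms with $\xi_k=0$, and multiply the masses of the other right atoms by $n$. By Lemma \ref{lem:chernoff}, the degrees are again $1+o(1)$ times the masses. We claim that \eqref{eq:poincare} holds w.h.p. with $C\Gamma$.

Let $\|f\|^2=\sum\mu_vf_v^2$, summed over all nodes except the right atoms. Let $\cD_k(f)$ be the sum of $w_\lambda(f_{v(j)}-f_{v(k)})^2$ over the original links at $k$, minimized over the value at $k$ if $k$ is an atom. This is a positive semidefinite quadratic form, unchanged by adding a constant to $f$. By \eqref{eq:thin}, $n\cD_k(f)\le2\theta\|f\|^2$, and $\sum_k\cD_k(f)\le C\|f\|^2$. So Lemma \ref{lem:chernoff} gives, for all $f$ at once,
\begin{align*}
\Big|\sum_k(\xi_k-1)\cD_k(f)\Big|\le C\sqrt{\theta\ell}\,\|f\|^2\le\|f\|^2/(2\Gamma).
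\end{align*}
Shift $f$ so that $\|f\|$ is minimal. Then $\sum_k\cD_k(f)\ge\|f\|^2/\Gamma$. Hence the energy $\cD'(f)$ of the new network is at least $\|f\|^2/(2\Gamma)$. For the surviving right atoms, sum the inequality $f_k^2\le2(f_k-f_{v(j)})^2+2f_{v(j)}^2$ over their links. This bounds their contribution to the left side of \eqref{eq:poincare} by $C(\cD'(f)+\|f\|^2)$, and proves the claim.

\emph{Thinning both sides.} In a flat expander \eqref{eq:thin} follows from (F1). After the right side is thinned, \eqref{eq:thin} holds w.h.p. for the left points. If $v$ is a right atom, the weight and the mass were both multiplied by $n$. If $v$ is a block, the weight is a sum of independent terms of size at most $\pi_v/(nH)$, and its mean is at most $\pi_v/(nH)$. So we may thin the left side too. We conclude that the links inside label $i$ satisfy \eqref{eq:poincare} with constant $C\ell^2$ and masses $m_s/n$. In particular their conductance is at least $c\ell^{-2}$.

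\emph{The correlations.} Multiply each of these weights by $dQ_{jk}^2$. Apply Lemma \ref{lem:local}(c) with $\delta$ a small multiple of $\ell^{-2}$. The degrees remain $(1+o(\epsilon))m_s/n$, and at least half of the weight of every cut has $dQ_{jk}^2\ge\delta^2$. The new conductance is therefore at least $c\ell^{-6}$. By Lemma \ref{lem:cheeger} the spectral gap is at least $c\ell^{-12}$.

\emph{The batches.} Keeping the pairs inside $B_t$, with the factor $T^{|e|}$, preserves each weight in expectation. Let $\rho_a(s)$ be the reweighted weight at $s$ of the links containing $a$, divided by $m_s/n$. By Lemma \ref{lem:local}, $\rho_a(s)\le\rho:=C\ell^3/H$ and $\sum_a\rho_a(s)\le3$. Normalize the adjacency matrix symmetrically by the masses $m_s/n$. Moving $a$ to another batch changes it by a symmetric matrix $E$, and Cauchy--Schwarz gives $E^2\preceq T^4\rho\,\mathrm{diag}(\rho_a)$. By Lemma \ref{lem:mcdiarmid}, the normalized adjacency matrix and the normalized degrees are within $CT^2\sqrt{\rho\ell}=o(\epsilon)$ of their means. Averaging with the identity, as in \eqref{eq:M}, puts all eigenvalues above $-\epsilon$. This proves the first two statements.

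Finally, summing (F1) over the neighboring nodes shows that an atom has $\pi_v\le V/H$. The last statement follows from Lemma \ref{lem:chernoff}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:solve}]
Condition on labels, vectors $\z_j$ and batches for which Lemmas \ref{lem:local} and \ref{lem:mix} hold. By Lemma \ref{lem:local}(a), every block contains every label. The matrices $\Delta_t=M_t-\bar M_t$ are independent, because they use disjoint rows of the data.

For a function $\phi$ on the units, let $\|\phi\|_{(i)}=\max_s|\phi(s)|/\omega_i(s)$. Let $p=\lceil C\ell\rceil$. There are at most $N$ units, so Lemmas \ref{lem:local}(d) and \ref{lem:hyper} give, for fixed $\phi$,
\begin{align*}
\big(\EE\|\Delta_t\phi\|_{(i)}^p\big)^{1/p}\le CN^{1/p}p^2T^2\ell^2H^{-1/2}\|\phi\|_{(i)}\le\epsilon\|\phi\|_{(i)}.
\end{align*}
Also $\|\bar M_t\phi\|_{(i)}\le(1+\epsilon)\|\phi\|_{(i)}$. Let $\Pi$ be a product of factors $\bar M_t$ or $\Delta_t$ with distinct indices, $h$ of them of the second kind. By independence,
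\begin{align}
\big(\EE\|\Pi\phi\|_{(i)}^p\big)^{1/p}\le2\epsilon^h\|\phi\|_{(i)}. \label{eq:product}
\end{align}
The adjoint $\Pi^*$ is the product in reverse order, so it satisfies the same bound.

Divide $[T]$ into $K$ windows of length $\tau$, and let $P$ be the product of the $\bar M_t$ over one window. Restrict $P$ to label $i$. Its row sums are $1+o(1)$, so its largest singular value is at least $1/2$. The product of its two largest singular values is at most $((1+\epsilon)(1-c\ell^{-12}))^\tau$. Thus it is within $(ND)^{-A}$ of an operator of rank one, where $A$ grows with the constant in $\tau$.

Let $\1_i$ be the indicator of label $i$, and put $f_i=P\1_i$, $g_i=P^*\1_i$ and $V_i=\langle\1_i,P\1_i\rangle_m$. An operator of rank one is determined by these data, so
\begin{align}
P=\sum_if_i\langle g_i,\cdot\rangle_m/V_i+R, \label{eq:rankn}
\end{align}
where the entries of $R$ are at most $(ND)^{C-A}$ in modulus. The functions $f_i,g_i$ equal $1+o(1)$ on label $i$ and vanish elsewhere, and $V_i=(1+o(1))V$.

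Now expand \eqref{eq:Z} as $Z(s,s')=\sum_{I\subset[T]}Z_I$, where $Z_I$ uses $\Delta_t$ for $t\in I$ and $\bar M_t$ for $t\notin I$. Applying \eqref{eq:product} to $\phi=(V/m_{s'})\1_{\{s'\}}$ gives $\|Z_I\|_{L^p}\le(ND)^C\epsilon^{|I|}$. The terms with $|I|\ge K$ therefore contribute at most $(ND)^C\sum_{h\ge K}(T\epsilon)^h=o(1)$ in $L^p$.

If $|I|<K$, some window is disjoint from $I$. Write the product as $\Pi'P\Pi''$ and substitute \eqref{eq:rankn}. By \eqref{eq:product}, the remainder $R$ contributes $o(\epsilon^{|I|})$ in $L^p$. The rest equals
\begin{align}
\sum_i\frac V{V_i}\,(\Pi'f_i)(s)\,(\Pi''^*g_i)(s'). \label{eq:split}
\end{align}
The two random factors in each term are independent. So \eqref{eq:product} bounds the $L^p$ norm of \eqref{eq:split} by $C\epsilon^{|I|}\sum_i\omega_i(s)\omega_i(s')\le C\epsilon^{|I|}$. The nonempty sets $I$ of this kind contribute $O(T\epsilon)=o(1)$ in all. For $I=\emptyset$, the sum \eqref{eq:split} is $1+o(1)$ if $s$ and $s'$ have the same label, and zero otherwise.

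Hence $Z(s,s')$ is within $o(1)$ in $L^p$ of the indicator that $s$ and $s'$ have the same label. By Markov's inequality and a union bound, all decisions are correct w.h.p.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

The algorithm maintains a partition of $[N]$ into \emph{parts} whose clusterings are known. Each part is a single point or has at least $nL^2$ points. Initially all parts are single points. For a part $A$ put $\sigma_A=\min\{|A|,q\}$, and let $A_0$ be a largest part. While $N-|A_0|>q/4$, Steps 1--3 reduce the number of parts.

\emph{Step 1: links from trial colorings.} Draw $J=\lceil Cq\ell\rceil$ independent random colorings with $q$ colors. Call one \emph{usable} if $|\cE(A\cap X)\cap\cE(X\setminus A)|\ge\kappa$ for every part $A\ne A_0$ and every color class $X$ that meets $A$. Such a part has at most $N/2$ points and $N\ge q\ell^2$, so w.h.p. it contains no entire class. By $(q,\kappa)$-connectivity, w.h.p. at least $J/3$ colorings are usable. Also w.h.p., any two points have the same color in at most $2J/q$ colorings, which is at most a fraction $6/q$ of the usable ones.

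In each class $X$ of each usable coloring, let every part $A\ne A_0$ that meets $X$ choose $\kappa$ pairs from $\cE(A\cap X)\cap\cE(X\setminus A)$. For each chosen pair it also chooses a point of $A\cap X$ that observes it. If several parts chose $e$ in $X$, join their points in a directed cycle of links with pair $e$. If only $A$ did, direct one link from its point to a point of $X\setminus A$ that observes $e$. Give these links weight one, and average over the usable colorings. The following bounds are immediate.
\begin{itemize}
\item The weight leaving a point, and the weight from a part to a point, are at most $\kappa$.
\item The weight from one point to another is at most $6\kappa/q$.
\item With a prescribed pair, the weight leaving or entering a point is at most $1$, the weight leaving or entering $A$ is at most $\sigma_A$, and the weight from one point to another is at most $6/q$.
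\end{itemize}
The average of $\sum_X|A\cap X|^2$ is at most $|A|+6|A|^2/q$. By Cauchy--Schwarz, $A$ meets at least $\sigma_A/7$ classes on average. So the weight leaving $A\ne A_0$ lies in $[\kappa\sigma_A/7,\kappa\sigma_A]$. Since $\sum_{A\ne A_0}\sigma_A>q/4$, the total weight $W$ satisfies $\kappa\sum_A\sigma_A\le35W$.

\emph{Step 2: a spread network.} Divide the points into \emph{tails} and \emph{heads} so that links of weight at least $W/4$ run from tails to heads, and keep only these. A random division achieves this in expectation, and conditional expectations find one. Classify the heads by entering weight into the range $[0,\kappa L)$ and $O(\ell)$ dyadic ranges $[u,2u)$ with $u\ge\kappa L$. Keep the range that carries the most weight, which is at least $cW/\ell$.

The tails of each part $A\ne A_0$ form a node of mass $\kappa\sigma_A$. It is an atom if $|A|=1$ and a block otherwise. For the heads there are two cases.
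\begin{itemize}
\item \emph{Light case}, the range $[0,\kappa L)$. The heads of each part $A$ form a node, typed in the same way. Its mass is $\kappa\sigma_A$ plus its degree.
\item \emph{Heavy case}, a range $[u,2u)$. Each head is an atom of mass $2u$.
\end{itemize}
Empty nodes are discarded. The masses sum to $O(W)$. Atoms have mass at least $\kappa$, and a block in $A$ has mass at least $\kappa\sigma_A\ge\kappa nL^2$. Each point of a block carries at most $\kappa L$. Together with the bounds of Step 1 and $q\ge nL^4$, this gives (S0)--(S2) at every node.

\emph{Step 3: merging.} Find a flat expander by Proposition \ref{prp:find}, and cluster it by Proposition \ref{prp:solve}. A block contains all labels, so the result extends to the whole part from which the block was formed.

In the light case the expander meets at least two parts. Indeed, an original link joins different parts, and so do two nodes on the same side. Merge all the parts that it meets. If they are all single points, there are at least $nL^2$ of them by Proposition \ref{prp:find}(a). The same argument applies in the heavy case if the expander has only tail nodes.

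Suppose in the heavy case that the expander has only head nodes. Their union has $h\ge nL^2$ points. Replace them in the network of Step 2 by one block of mass $2uh$, whose clustering is now known. This block is spread. For selectors without a near point, add the bounds for its $h$ atoms. For selectors with a near point, use the bound for that atom, whose mass is a fraction $1/h\le1/(nL^2)$ of the total. Now repeat Step 3. This can happen fewer than $N$ times.

Finally, suppose in the heavy case that the expander has nodes from both sides. A head node with $h$ points has degree at least $ch\kappa L/\ell$. By Proposition \ref{prp:find}(b), it receives at most $h\kappa$ from any one part. So there are at least two tail nodes, and we merge their parts. If these are all single points, there are at least $nL^2$ of them. For a head atom this is Proposition \ref{prp:find}(a). For a head block it holds because the degree exceeds $\kappa nL^2$, while each point sends at most $\kappa$.

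\emph{Step 4: the last points.} Suppose that $N-|A_0|\le q/4$, and let $j\notin A_0$. With probability at least $1/5$, the color class of $j$ is $\kappa$-connected, has other points, and has no other point outside $A_0$. Draw $J$ colorings, and keep those in which $j$ shares at least $\kappa$ pairs with the points of $A_0$ of its color. In each, link $j$ to such points through $\kappa$ distinct pairs, and average. As in Step 1, w.h.p. the atom $\{j\}$ is spread, with degree and mass $\kappa$.

Apply the smoothing of Proposition \ref{prp:find}. If no coordinate carries more than $\kappa/L$, the atom is $L$-flat. If a coordinate $a$ does, keep only the links containing it, and replace each pair $\{a,b\}$ by the loop $\{b\}$. Distinct pairs give distinct loops, and the degree exceeds $\kappa/L$. By (S1) and \eqref{eq:nu}, the atom is then $H$-flat for its new degree $\pi$.

For each cluster of $A_0$, compute $(nd/\pi)\sum w_\lambda y_{ej}y_{ek}$ over the links into that cluster. By Lemma \ref{lem:local}(c),(d) and Lemma \ref{lem:hyper}, w.h.p. this is within $1/4$ of $1$ for the cluster with label $i(j)$, and within $1/4$ of $0$ for the others. This assigns $j$ correctly.

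\emph{Conclusion.} The sequence of parts and networks depends only on the pattern and the trial colorings. It does not depend on the data or on the computed clusterings. It contains $O(N^2)$ networks, so a union bound shows that all the steps succeed with probability at least $1-1/N^2$. Each network has at most $N^2D^2$ links, and every step takes polynomial time. \qed

\subsection{Proof of Corollary \ref{cor:examples}}

Take $q=\lceil n\ell^{c_0}\rceil$ and $\kappa=\lceil nd^2\ell^{c_0}\rceil$. In (i), any two points share at least $\sqrt{2\kappa}$ coordinates, so every set of points is $\kappa$-connected. In (iii), a set $X$ is $(|X|-1)$-connected, and w.h.p. every class has at least $N/(2q)$ points.

In (ii), let $h$ be the least number of observed entries of a point. W.h.p. each class observes every triple of coordinates. Split a class into red and blue points. Let $R$ be the set of coordinates that lie in a non-loop pair observed only by red points, and define $B$ likewise. These sets are disjoint. Otherwise a purely red pair and a purely blue pair would lie in one triple, which some point observes. Every pair with one coordinate in $R$ and one in $B$ is therefore observed on both sides. If $|R|,|B|\ge h/2$, this gives $h^2/4$ shared pairs. If, say, $|R|<h/2$, then a red point has more than $h/2$ coordinates outside $R$, and all pairs among them are shared. In both cases at least $h^2/8\ge\kappa$ pairs are shared. \qed

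\subsection{Proof of Theorem \ref{thm:info}}

Divide the $N=4\kappa q^2$ points into two equal halves. Give each half its own set of $\lceil\sqrt{2\kappa}\rceil$ coordinates, observed by all of its points. Match the halves perfectly, and give each matched couple one private coordinate. A cut of a color class that separates two points in the same half shares at least $\kappa$ pairs. The cut between the halves shares a binomial number of loops with mean $2\kappa$. Since $\kappa\ge C\log q$, the pattern is $(q,\kappa)$-connected.

Condition on the labels, and consider a cluster containing $M$ matched couples. Let $P$ be the law of its data. Let $P_0$ be the law when its two halves have independent bases. In the second half write $\z_k=O\z_k'$, with $O$ a Haar orthogonal matrix and the $\z_k'$ independent and uniform. Reveal the $\z_j$ and the $\z_k'$. The two laws then differ only on the $M$ private coordinates. There the correlations are $\rho=\langle\z_j,O\z_k'\rangle$ under $P$ and zero under $P_0$.

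By Mehler's formula, the likelihood ratios of two standard bivariate Gaussians with correlations $\rho,\rho'$ have inner product $(1-\rho\rho')^{-1}$. Let $\rho'$ be defined with an independent copy $O'$. Averaging over $\z_j$ and $\z_k'$, for $d\ge4$,
\begin{align*}
\EE\frac1{1-\rho\rho'}\le1+\frac{\tr(O^\top O')}{d^2}+\EE\frac{\rho^4}{1-\rho^2}
=1+\frac{\tr(O^\top O')}{d^2}+\frac3{d(d-3)}.
\end{align*}
The couples are independent given $O,O'$. By Lemma \ref{lem:sphere},
\begin{align*}
1+\chi^2(P,P_0)\le\EE\exp\big(M(\tr O+12)/d^2\big)\le\exp\big(M^2/(2d^4)+12M/d^2\big).
\end{align*}
So the total variation distance is at most $C\sqrt M/d$. Since $\EE M=2\kappa q^2/n^2$, its mean is at most $1/100$ if $c$ is small.

Now exchange the labels $1$ and $2$ in the second half. This preserves the distribution of the labels, and with probability at least $0.99$ it changes the clustering. Once clusters $1$ and $2$ are given independent bases on the two halves, the two labelings induce the same law on the data. The true laws are therefore at mean distance at most $4/100$. No estimator can then be correct with probability greater than $2/3$. \qed

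\subsection{Proof of Theorem \ref{thm:lowdeg}}

The event $\mathcal G=\{\max_{j\ne k}|Q_{jk}|\le1/2\}$ fails with probability $\eta\le N^2e^{-d/8}$. Its complement contributes at most $(\eta\,\EE f^2)^{1/2}$ to $\EE f\chi$. On $\mathcal G$, the observations multiplied by $\sqrt2$ can be written as $X+Z$, with $Z$ standard Gaussian and independent of everything else. Given $Q$, the two entries of $X$ on the coordinate of $j,k$ are standard Gaussian with correlation $2Q_{jk}$, independently across coordinates. Hence
\begin{align*}
\log\EE\big[e^{u\chi+\langle t,X\rangle}\,\big|\,\mathcal G\big]=\frac{\|t\|^2}2+\log\EE\Big[\exp\Big(u\chi+\sum_{j<k}2t_{jk}t_{kj}Q_{jk}\Big)\,\Big|\,\mathcal G\Big].
\end{align*}
Comparing coefficients, the bound of Lemma \ref{lem:SW} becomes
\begin{align}
\sum_G4^{h(G)}\mathrm{cum}(G)^2. \label{eq:cum}
\end{align}
The sum is over multigraphs $G$ on $[N]$ with no self-edges and with $h(G)\le r/2$ edges. Here $\mathrm{cum}(G)$ is the joint cumulant, given $\mathcal G$, of $\chi$ and the variables $Q_{jk}$ on the edges of $G$. All these variables are bounded by one. Removing the conditioning therefore changes \eqref{eq:cum} by at most $(rN)^{Cr}\eta\le e^{-d/10}$, and we use unconditional cumulants from now on.

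The cumulant vanishes if $G$ has a component containing neither $1$ nor $2$, by independence. It also vanishes unless $1$ and $2$ lie in one component. Indeed, $\chi$ is otherwise centered and independent of the edge variables, as one sees by permuting the labels on the component of $1$. So let $G$ be connected, with $h$ edges and $v$ vertices, among them $1$ and $2$.

Expand the cumulant into products of moments, and use the pairing formula of Lemma \ref{lem:sphere}. This gives at most $r^{Ch}$ terms, counted with their coefficients. In each term the labels contribute a factor of at most $n^{-(v-1)}$, because the ranks of edge sets that partition $G$ sum to at least $v-1$. The vectors contribute at most $d^{\,b-h}$, where $b$ is the number of closed trails in a decomposition of the edges of $G$. Edge-disjoint cycles are independent in the cycle space, and each trail has at least two edges. So $b\le\min\{h-v+1,h/2\}$, and
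\begin{align*}
|\mathrm{cum}(G)|\le r^{Ch}\,n^{-(v-1)}\,d^{-\max\{v-1,\,h/2\}}.
\end{align*}
There are at most $N^{v-2}r^{2h}$ such multigraphs. Put $g=\max\{h-2(v-1),0\}$, so that $h\le2+2(v-2)+g$. For an absolute constant $C'$, the sum \eqref{eq:cum} is at most
\begin{align*}
\frac{r^{2C'}}{n^2d^2}\sum_{2\le v\le r,\ 1\le h\le r}\Big(\frac{r^{2C'}N}{n^2d^2}\Big)^{v-2}\Big(\frac{r^{C'}}d\Big)^g\le\frac{r^{2C'+2}}{n^2d^2}.
\end{align*}
Since $\EE\chi^2\ge1/(2n)$, $n\le N$ and $d\ge(r\log N)^C$, the theorem follows. \qed

\section{Conclusions}

For random subspaces, connectivity of the observation pattern is sufficient for exact clustering in polynomial time, including on patterns that permit no completion. Up to polylogarithmic factors, a cut value of $nd^2$ suffices, $d^2$ is needed by every estimator in the worst case, and $nd^2$ is needed by low-degree polynomials. It remains open to treat patterns that depend on the labels, and to reach the same threshold with a practical method.

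\appendix

We state the published facts used above. Matrix dimensions are polynomial in $ND$.

\begin{lem}[Follows from the matrix Bernstein inequality \cite{Tropp}]\label{lem:chernoff}
Let $X_k$ be independent positive semidefinite matrices, or nonnegative scalars, with $\|X_k\|\le R$ and $\|\sum\EE X_k\|\le\mu$. Then w.h.p. $\|\sum(X_k-\EE X_k)\|\le C(\sqrt{R\mu\ell}+R\ell)$. In particular $\|\sum X_k\|\le C(\mu+R\ell)$.
\end{lem}

\begin{lem}[Bounded differences \cite{Tropp}]\label{lem:mcdiarmid}
Let $X$ be a symmetric matrix, or a scalar, that is a function of independent variables. Suppose that any change $E$ caused by altering the $k$th variable satisfies $E^2\preceq A_k^2$ for a fixed matrix $A_k$. Then w.h.p. $\|X-\EE X\|\le C(\ell\,\|\sum A_k^2\|)^{1/2}$.
\end{lem}

\begin{lem}[Hypercontractivity \cite{Janson}]\label{lem:hyper}
A polynomial $f$ of degree at most four in Gaussian variables satisfies $\|f\|_{L^p}\le p^2\|f\|_{L^2}$ for $p\ge2$.
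\end{lem}

\begin{lem}[Cheeger's inequality \cite{Chung}]\label{lem:cheeger}
If the normalized Laplacian of a weighted graph has second eigenvalue $\gamma$, then a cut of conductance at most $\sqrt{2\gamma}$ exists and can be found in polynomial time. The best constant in \eqref{eq:poincare} is $1/\gamma$.
\end{lem}

\begin{lem}[Spherical and orthogonal moments; see \cite{Meckes}]\label{lem:sphere}
Let $\z$ be uniform on the unit sphere of $\Re^d$. Then $\EE\z\z^\top=I/d$ and $\mathbb P(|z_1|>t)\le2e^{-dt^2/2}$. Also $\mathbb P(dz_1^2<\delta^2)\le C\delta$. Odd moments vanish, and $\EE z_{a_1}\cdots z_{a_{2k}}$ is the number of pairings of $[2k]$ that match equal indices, divided by $d(d+2)\cdots(d+2k-2)$. For a Haar orthogonal matrix $O$, the moments of $\tr O$ are nonnegative and at most those of a standard Gaussian, so $\EE e^{t\tr O}\le e^{t^2/2}$.
\end{lem}

\begin{lem}[Schramm and Wein \cite{SW}]\label{lem:SW}
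Let $Z$ be a standard Gaussian vector independent of $(\chi,X)$, where $\chi$ and $X$ have finite moments. For a multi-index $\alpha$, let $\mathrm{cum}_\alpha$ be the joint cumulant of $\chi$ and $\alpha_a$ copies of each $X_a$. Every polynomial $f$ of degree at most $r$ satisfies
\begin{align*}
\big(\EE[f(X+Z)\chi]\big)^2\le\EE f(X+Z)^2\sum_{|\alpha|\le r}\frac{\mathrm{cum}_\alpha^2}{\alpha!}.
\end{align*}
\end{lem}

\begin{thebibliography}{99}
\bibitem{CJW} Z. Charles, A. Jalali and R. Willett. Sparse subspace clustering with missing and corrupted data. arXiv:1707.02461.
\bibitem{CXY} Y. Chen, X. Xi and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
\bibitem{Chung} F. Chung. \emph{Spectral Graph Theory}. American Mathematical Society, 1997.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Physical Review E}, 84, 2011.
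\bibitem{EV} E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. \emph{IEEE Trans. Pattern Analysis and Machine Intelligence}, 35, 2013.
\bibitem{EBN} B. Eriksson, L. Balzano and R. Nowak. High-rank matrix completion and subspace clustering with missing data. arXiv:1112.5629.
\bibitem{Even} B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.
\bibitem{GJJV} D. Garamv\"olgyi, B. Jackson, T. Jord\'an and S. Vill\'anyi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
\bibitem{HB} R. Heckel and H. B\"olcskei. Robust subspace clustering via thresholding. \emph{IEEE Trans. Information Theory}, 61, 2015.
\bibitem{HS} S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
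\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KVV} R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. \emph{Journal of the ACM}, 51, 2004.
\bibitem{KTT} F. Kir\'aly, L. Theran and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem{Meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{OPBWN} G. Ongie, D. Pimentel-Alarc\'on, L. Balzano, R. Willett and R. Nowak. Tensor methods for nonlinear matrix completion. \emph{SIAM Journal on Mathematics of Data Science}, 3, 2021.
\bibitem{OWNB} G. Ongie, R. Willett, R. Nowak and L. Balzano. Algebraic variety models for high-rank matrix completion. \emph{ICML}, 2017.
\bibitem{PN} D. Pimentel-Alarc\'on and R. Nowak. The information-theoretic requirements of subspace clustering with missing data. \emph{ICML}, 2016.
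\bibitem{SW} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{TV} M. C. Tsakiris and R. Vidal. Theoretical analysis of sparse subspace clustering with missing entries. \emph{ICML}, 2018. arXiv:1801.00393.
\end{thebibliography}

\end{document}
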